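\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Tight Size Bounds for Fair $\eps$-Nets and Improved Fair Geometric Hitting Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fair $\eps$-net meets every range that contains an $\eps$ fraction of the data, and it draws its points from $k$ groups in prescribed ratios. For VC dimension $d$, Zhou, Zhao, Cai and Zhang proved the upper bound $O(\frac{d\Gamma}{\eps}\log\frac{\Gamma}{\eps})$ and the lower bound $\Omega(\Gamma/\eps)$ on its size, where $\Gamma$ measures how far the target ratios are from the input proportions.

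We show that the right bound is $\Theta(\frac{d\Gamma}{\eps}\log\frac1\eps)$. Our main result goes below this bound for range spaces of low shallow-cell complexity. If the complexity parameter is $\psi$ and every target ratio is at least $b\eps/\Gamma$, where $b\ge1$, we construct fair $\eps$-nets of size
\[
O\left(\frac{\Gamma}{\eps}\log\psi\left(1+\frac{\log k}{\log(\psi b\log 2k)}\right)\right),
\]
and we prove a matching lower bound for $2\le b\le 1/(\eps k)$. For halfplanes, disks and halfspaces in $\mathbb R^3$, the factor $\log(\Gamma/\eps)$ is thus replaced by $O(\log k/\log\log k)$, and by a constant when $b\ge k^{\Omega(1)}$. The factor $\log k/\log\log k$ is necessary even for halfplanes under demographic parity. For the same ranges, the approximation ratio for fair geometric hitting set improves from $O(\log\OPT)$ to $O(\log k/\log\log k)$, which matches the integrality gap. As in earlier work, the upper bounds assume that the groups can fill their quotas.
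\end{abstract}

\section{Introduction}

A small sample can stand in for a large dataset when range queries have to be answered quickly. A basic requirement on such a sample is that it contain a record from every query range holding at least an $\eps$ fraction of the data. A sample with this property is an $\eps$-net. Range spaces of VC dimension $d$ have $\eps$-nets of size $O(\frac d\eps\log\frac1\eps)$~\cite{HW}. For halfplanes, disks and three-dimensional halfspaces, size $O(1/\eps)$ is enough~\cite{MSW}.

When records belong to demographic groups, one may also want to fix the share of each group in the sample. Dehghankar, Sintos and Asudeh~\cite{DSA} formalized this requirement as the fair $\eps$-net problem. Under demographic parity (DP) the shares equal those of the input, and under custom ratios (CR) they are arbitrary. Zhou, Zhao, Cai and Zhang~\cite{ZZCZ} showed that sampling each group separately gives a fair $\eps$-net of size
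\begin{equation}\label{eq:old}
O\left(\frac{\Gamma}{\eps}\left(d\log\frac{\Gamma}{\eps}+\log\frac1\varphi\right)\right)
\end{equation}
with probability $1-\varphi$. Here $\Gamma$ is the largest ratio of an input share to the corresponding target share. They also gave a lower bound of $\Omega(\Gamma/\eps)$.

These bounds differ by a logarithmic factor. Moreover, \eqref{eq:old} depends on the ranges only through their VC dimension, so the logarithm remains even for halfplanes, where ordinary nets do not need it. This leads to the following question.

\begin{quote}
How much of the logarithmic factor is really needed, and do linear-size geometric nets survive the fairness constraint?
\end{quote}

\subsection{Contributions}

Let $k\ge2$ be the number of groups and $\tau_{\min}$ the smallest target share. We call a range space $\psi$-sparse if, on any $y$ points, it has at most $\psi y\ell^{a}$ nonempty traces of size at most $\ell$, for a fixed exponent $a$. Define
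\begin{equation}\label{eq:rho}
\rho(\psi,k,b)=\log\psi\cdot\left(1+\frac{\log k}{\log(\psi b\log 2k)}\right).
\end{equation}

\begin{itemize}
\item For VC dimension $d$, we replace $\log(\Gamma/\eps)$ in \eqref{eq:old} by $\log(1/\eps)$ without changing the algorithm (Theorem~\ref{thm:vc}). The resulting bound is optimal in $\Gamma$, $d$ and $\eps$ (Lemma~\ref{lem:vclower}).

\item For $\psi$-sparse range spaces, we construct fair $\eps$-nets of size $O(B\rho(\psi,k,B\tau_{\min}))$, where $B=\max\{\Gamma/\eps,1/\tau_{\min}\}$ (Theorem~\ref{thm:net}). This is our main result. The term $1/\tau_{\min}$ is needed just to give each group one point. The construction rests on a theorem that rounds a fractional hitting set while controlling all $k$ groups at once (Theorem~\ref{thm:round}).

\item We prove that $\rho$ is optimal in all three arguments (Theorem~\ref{thm:lower}). In particular, with $\Theta(1/\eps)$ equal groups, DP-fair $\eps$-nets for halfplanes have worst-case size $\Theta(\frac1\eps\log\frac1\eps/\log\log\frac1\eps)$. With at most $\eps^{-0.99}$ equal groups, size $O(1/\eps)$ suffices.

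\item For Fair Geometric Hitting Set (FGHS) with halfplanes, disks or halfspaces in $\mathbb R^3$, we obtain approximation ratio $O(\log k/\log\log k)$ (Theorem~\ref{thm:fghs}). Since $k\le\OPT$, this improves on the previous $O(\log\OPT)$ for every number of groups. The ratio is constant if $k$ is constant, or if each group has $k^{\Omega(1)}$ points in an optimal solution.
\end{itemize}

Table~\ref{tab:comparison} sets these bounds beside those of~\cite{ZZCZ}.

\begin{table*}[t]
\centering
\caption{Comparison with~\cite{ZZCZ} at constant failure probability.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\toprule
Setting & Previous upper bound & Our upper bound & Our lower bound\\
\midrule
Fair $\eps$-net, VC dimension $d$
& $O(\frac{d\Gamma}{\eps}\log\frac\Gamma\eps)$
& $O(\frac{d\Gamma}{\eps}\log\frac1\eps)$
& $\Omega(\frac{d\Gamma}{\eps}\log\frac1\eps)$\\
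Fair $\eps$-net, $\psi$-sparse
& $O(\frac{d\Gamma}{\eps}\log\frac\Gamma\eps)$
& $O(\frac\Gamma\eps\rho(\psi,k,b))$
& $\Omega(\frac\Gamma\eps\rho(\psi,k,b))$\\
Fair $\eps$-net, disks
& $O(\frac{\Gamma}{\eps}\log\frac\Gamma\eps)$
& $O(\frac\Gamma\eps\cdot\frac{\log k}{\log\log k})$
& $\Omega(\frac\Gamma\eps\cdot\frac{\log k}{\log\log k})$\\
FGHS ratio, disks
& $O(\log\OPT)$
& $O(\frac{\log k}{\log\log k})$
& $\Omega(\frac{\log k}{\log\log k})$ (integrality gap)\\
\bottomrule
\end{tabular}

\vspace{1mm}
\begin{minipage}{0.9\textwidth}
\footnotesize
The second and third rows assume $b=\Gamma\tau_{\min}/\eps\ge1$. The parameter ranges of the lower bounds are given in Lemma~\ref{lem:vclower} and Theorem~\ref{thm:lower}. The rows for disks also hold for halfplanes and for halfspaces in $\mathbb R^3$. The lower bound of~\cite{ZZCZ} for fair nets is $\Omega(\Gamma/\eps)$.
\end{minipage}
\end{table*}

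\subsection{Related Work}

The $\eps$-net theorem and its double-sampling proof are due to Haussler and Welzl~\cite{HW}. Koml\'os, Pach and Woeginger~\cite{KPW} showed that it is tight. Varadarajan~\cite{Var} and Chan, Grant, K\"onemann and Sharpe~\cite{CGKS} developed quasi-uniform sampling, which rounds a fractional hitting set $x$ of a $\psi$-sparse space so that each point $p$ is chosen with probability $O(x_p\log\psi)$. Aarts and Shmoys~\cite{AS} give a simpler algorithm for the cardinality objective. Quasi-uniform sampling controls each group in expectation, but its choices are correlated, and Markov's inequality loses a factor $k$ over all groups. Our lower bound shows that some loss is inevitable. Outside geometry, group budgets were studied for maximum coverage by Chekuri and Kumar~\cite{CK}, and multiple objectives for column-sparse covering programs by Chen, Harris and Srinivasan~\cite{CHS}.

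The closest works are~\cite{DSA} and~\cite{ZZCZ}, whose model we use. We also borrow several techniques. Repeated halving, with each failed range repaired by a designated point, comes from~\cite{Var,CGKS}. Halving along pairs of equal color appears in~\cite{DSA}. We use the rounding argument of Beck and Fiala~\cite{BF} and the algorithmic local lemma~\cite{MT}. Our lower bound extends the tree hypergraph of sibling sets and root-to-leaf paths that Pach, Tardos and T\'oth~\cite{PTT} used for indecomposable coverings. The main new ingredient of the upper bound is a decomposition into parts on which the repairs can be bounded in every group simultaneously.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and lists the tools. Section~\ref{sec:vc} treats bounded VC dimension. Sections~\ref{sec:halving} and~\ref{sec:sparse} prove the rounding theorem. Section~\ref{sec:conseq} derives the bounds for fair nets and shows that they are tight. Section~\ref{sec:fghs} treats hitting sets, and Section~\ref{sec:conclusion} concludes.

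\section{Preliminaries}
\label{sec:prelim}

We write $\log$ for the logarithm to base $2$ and assume $0<\eps\le1/2$. A \emph{range space} $(X,\cR)$ consists of a set $X$ of $n$ points and a family $\cR$ of subsets of $X$. Its \emph{traces} on $Y\subseteq X$ are the distinct sets $R\cap Y$ with $R\in\cR$. A range is \emph{heavy} if it has at least $\eps n$ points. For $x\in\mathbb R^X$ we write $x(Y)=\sum_{p\in Y}x_p$.

The points are partitioned into nonempty color classes $X_1,\dots,X_k$, where $k\ge2$. For any colored set $V$, its points of color $c$ form $V_c$. The input proportions are $\mu_c=|X_c|/n$. The target ratios $\tau_c$ are positive and sum to $1$. We put
\[
\Gamma=\max_c\frac{\mu_c}{\tau_c},\qquad \tau_{\min}=\min_c\tau_c .
\]
Demographic parity is the case $\tau=\mu$, in which $\Gamma=1$.

\begin{definition}[Fair nets and hitting sets~\cite{DSA}]
A nonempty set $S\subseteq X$ is \emph{fair} if $|S_c|=\tau_c|S|$ for all $c$. It is a \emph{fair $\eps$-net} if it also meets every heavy range. FGHS asks for a smallest fair set that meets every range. Its size is denoted by $\OPT$.
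\end{definition}

A size $\lambda$ is \emph{admissible} if each quota $\tau_c\lambda$ is a positive integer not exceeding $|X_c|$. Only admissible sizes can occur, and we follow~\cite{ZZCZ} in stating upper bounds for such sizes. If $\lambda$ is admissible, any set $H$ with $|H_c|\le\tau_c\lambda$ for all $c$ can be \emph{padded} to a fair set of size $\lambda$.

\begin{definition}[Sparse range space; cf.~\cite{CGKS}]
Fix an integer $a\ge0$ and let $\psi\ge2$. A range space is \emph{$\psi$-sparse} if, for every $Y\subseteq X$ and $\ell\ge1$, it has at most $\psi|Y|\ell^a$ nonempty traces on $Y$ of size at most $\ell$.
\end{definition}

Halfplanes, disks and halfspaces in $\mathbb R^3$ are $O(1)$-sparse with $a=2$~\cite{CS}. Sparsity is preserved by deleting ranges, passing to traces, taking disjoint unions, and replacing a point by copies that lie in the same ranges. In statements about sparse spaces, constants depend only on $a$, the ranges are listed explicitly, and $\psi$ is part of the input.

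We use four standard tools.
\begin{itemize}
\item \emph{Sauer--Shelah lemma.} A space of VC dimension $d$ has at most $\sum_{i\le d}\binom Ni$ traces on $N$ points.
\item \emph{Tail bounds.} A sum of independent Bernoulli variables with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. A sum of at most $N$ independent uniform $\pm\frac12$ variables exceeds $z$ in absolute value with probability at most $2e^{-2z^2/N}$.
\item \emph{Local lemma}~\cite{MT}. Consider events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D$ others, where $ep(D+1)\le1$. Then resampling finds an outcome that avoids all the events, and the expected number of resamplings is polynomial in their number.
\item \emph{Beck--Fiala rounding}~\cite{BF}, in the following form.
\end{itemize}

\begin{lemma}\label{lem:bf}
If every column of a real matrix $G$ has $\ell_1$-norm at most $\gamma$, then any $y\in[0,1]^m$ can be rounded in polynomial time to $y'\in\{0,1\}^m$ with $\|G(y'-y)\|_\infty\le\gamma$.
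\end{lemma}

\begin{proof}
Call a row active if its $\ell_1$-norm on the fractional coordinates exceeds $\gamma$. There are fewer active rows than fractional coordinates. Move these coordinates in the kernel of the active rows until one becomes integral, and repeat. The value of a row is constant while the row is active, and it changes by at most $\gamma$ afterwards.
\end{proof}

\section{Optimal Fair $\eps$-Nets}

\subsection{VC-Bounded Range Spaces}
\label{sec:vc}

Target-stratified sampling~\cite{ZZCZ} makes $\tau_c\lambda$ independent uniform draws from each $X_c$ and pads the result to size $\lambda$. The term $\log\Gamma$ in \eqref{eq:old} comes from counting traces on all $\lambda$ draws. It is enough to count them on about $\lambda/\Gamma$ draws.

\begin{theorem}[VC-bounded range spaces]\label{thm:vc}
There is an absolute constant $C$ with the following property. If $(X,\cR)$ has VC dimension at most $d$, where $d\ge1$, and
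\[
\lambda\ge\frac{C\Gamma}{\eps}\left(d\log\frac1\eps+\log\frac1\varphi\right)
\]
is admissible, then target-stratified sampling returns a fair $\eps$-net with probability at least $1-\varphi$.
\end{theorem}

\begin{proof}
Put $t=\lambda/\Gamma$. Mark each draw from $X_c$ independently with probability $\mu_c/(\Gamma\tau_c)\le1$. The number of marked draws in a set $R$ is a sum of independent Bernoulli variables with mean
\[
\sum_c\tau_c\lambda\cdot\frac{\mu_c}{\Gamma\tau_c}\cdot\frac{|R\cap X_c|}{|X_c|}=\frac{t|R|}{n}.
\]
Let $\mathcal B$ be the event that some heavy range contains no marked draw. Run an independent ghost copy of the experiment. Let $\mathcal B'$ be the event that some range contains no marked original draw and at least $\eps t/2$ marked ghost draws. Since $e^{-\eps t/8}\le1/2$, we have $\Pr[\mathcal B]\le2\Pr[\mathcal B']$.

Pair each draw with its ghost, and swap the two, together with their marks, independently with probability $1/2$. This preserves the distribution. Condition on the outcomes before the swaps, and let $N$ be the total number of marked draws. Whether a range witnesses $\mathcal B'$ depends only on its trace on the marked points. A fixed trace is a witness with probability at most $2^{-\eps t/2}$, because it must contain at least $\eps t/2$ marked draws and all of them must land on the ghost side.

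The variable $N$ is a sum of independent Bernoulli variables with mean $2t$, so $\E\binom Ni\le(2t)^i/i!$. By the Sauer--Shelah lemma and $2t\ge d$,
\[
\Pr[\mathcal B]\le2^{1-\eps t/2}\sum_{i\le d}\frac{(2t)^i}{i!}
\le2^{1-\eps t/2}\left(\frac{2et}{d}\right)^d .
\]
Let $y=\eps t/d\ge C\log(1/\eps)$. For large $C$ we have $2et/d=2ey/\eps\le2^{y/4}$. Hence $\Pr[\mathcal B]\le2^{1-\eps t/4}\le\varphi$.
\end{proof}

\begin{lemma}[Tightness]\label{lem:vclower}
For every $d\ge2$, every sufficiently small $\eps$ (in terms of $d$) and every rational $\Gamma\ge1$, there is a two-color instance of VC dimension at most $d$ with parameter $\Gamma$ whose fair $\eps$-nets all have size $\Omega(\frac{d\Gamma}{\eps}\log\frac1\eps)$.
\end{lemma}

\begin{proof}
By~\cite{KPW}, there is a space $(X_1,\cR)$ of VC dimension at most $d$ whose $2\eps$-nets have size $\Omega(\frac d\eps\log\frac1\eps)$. Add a class $X_2$ of $|X_1|$ points that lie in no range, and set $\tau_1=1/(2\Gamma)$. For a fair $\eps$-net $S$, the set $S_1$ is a $2\eps$-net of $(X_1,\cR)$, and $|S|=2\Gamma|S_1|$. Replicating all points sufficiently often ensures that fair nets exist.
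\end{proof}

\subsection{Fair Halving}
\label{sec:halving}

We now turn to sparse spaces. The basic operation halves every color class and repairs the ranges that are split unevenly. Each range is repaired by one of its points, called its owner.

\begin{lemma}\label{lem:owner}
In a $\psi$-sparse space, one can assign an owner $o(A)\in A$ to each nonempty range $A$ so that every point $v$ satisfies
\[
\sum_{A:\,o(A)=v}|A|^{-a-3}\le2\psi .
\]
\end{lemma}

\begin{proof}
For a nonempty set $Y$ of points, summing over ranges $A$ gives
\[
\sum_{v\in Y}\ \sum_{A:\,v\in A\subseteq Y}|A|^{-a-3}
\le\sum_{\ell\ge1}\frac{\psi|Y|}{\ell^{2}}\le2\psi|Y|.
\]
So the inner sum is at most $2\psi$ for some $v\in Y$. Make $v$ the owner of the ranges in that sum and delete $v$ from $Y$. Start with all points and repeat until $Y$ is empty.
\end{proof}

Let $C_1$ be a sufficiently large constant. Given $L>0$ and $Q\ge\psi$, put $L_i=L/2^i$, and let $I\ge0$ be the least integer with $L_I\le C_1\log Q$. For $i<I$ define
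\[
\delta_i=\sqrt{4(a+5)\ln(QL_i)/L_i}\,.
\]
The function $\ln(Qz)/z$ decreases for $z\ge2$, and $L_{I-1-j}>2^jC_1\log Q$. Hence $\delta_{I-1-j}^2\le4(a+5)(2+j+\ln C_1)/(2^jC_1)$. We fix $C_1\ge2$ so that
\begin{equation}\label{eq:sums}
\sum_{i<I}\delta_i\le\frac12,\qquad\sum_{i<I}\frac1{L_i}\le1 .
\end{equation}

\begin{algorithm}[htbp]
\caption{\textsc{Fair-Halving}}
\label{alg:halving}
\begin{minipage}{0.95\linewidth}
\textbf{Input:} a colored $\psi$-sparse space $(V,\cE)$, budgets $b_c$, and parameters $L$ and $Q$.

\textbf{Output:} sets $F,V^I\subseteq V$.

Start with $V^0=V$ and $F=\emptyset$. For $i=0,\dots,I-1$:
\begin{enumerate}
\item Let $\cE^i$ be the traces on $V^i$ of the ranges missed by $F$. Assign owners to them by Lemma~\ref{lem:owner}.
\item Split each $V^i_c$ into pairs and at most one singleton, and give each of these a coin. The coin of a pair decides which of its points enters $V^{i+1}$. The coin of a singleton decides whether it enters.
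\item Call $A\in\cE^i$ \emph{bad} if $|A\cap V^{i+1}|$ differs from $|A|/2$ by more than $\delta_i|A|/2$. Set the coins so that, for every $c$, at most $b_c/L_i$ bad traces have an owner of color $c$.
\item Add the owners of the bad traces to $F$.
\end{enumerate}
\end{minipage}
\end{algorithm}

The difficulty is Step~3 of Algorithm~\ref{alg:halving}. The next lemma gives three situations in which it can be carried out. Two points, possibly equal, are \emph{neighbors} if some range contains both.

\begin{lemma}[Fair halving]\label{lem:halving}
Let $(V,\cE)$ be $\psi$-sparse. Suppose that every range has at least $L$ points, and that $|V_c|\le Lb_c$ and $b_c\ge1$ for all $c$. Assume one of the following.
\begin{enumerate}
\item[(a)] $Q=k\psi$.
\item[(b)] $Q=\psi$, every range has at most $M$ points, and for every $c$ each point has at most $b_c/(2k\psi M^{a+5})$ neighbors in $V_c$.
\item[(c)] $Q=\psi$, every range has at most $\Delta$ points, every point lies in at most $\Delta$ ranges, and $b_c\ge8\Delta^4$ for all $c$.
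\end{enumerate}
Then Algorithm~\ref{alg:halving} can be run in expected polynomial time. Its output satisfies $|F_c|\le b_c$ and $|V^I_c|\le2L_Ib_c$ for all $c$, and every range $A$ missed by $F$ satisfies
\begin{equation}\label{eq:sizes}
\tfrac12\cdot2^{-I}|A|\le|A\cap V^I|\le2\cdot2^{-I}|A|.
\end{equation}
In particular, $F\cup V^I$ is a hitting set with $O(b_c\log Q)$ points of each color $c$.
\end{lemma}

\begin{proof}
The case $I=0$ is immediate, so let $I\ge1$. Then $L_i\ge1$ for all $i\le I$. Suppose that the first $i$ rounds have been carried out. The pairing gives
\[
|V^i_c|\le\lceil|V_c|/2^i\rceil\le2L_ib_c .
\]
A range missed by $F$ has never had a bad trace. By \eqref{eq:sums}, $\prod_j(1-\delta_j)\ge\frac12$ and $\prod_j(1+\delta_j)\le2$. So \eqref{eq:sizes} holds with $i$ in place of $I$. Also $|F_c|\le\sum_jb_c/L_j\le b_c$. It remains to implement Step~3 in round $i<I$, where we may assume $\cE^i\ne\emptyset$.

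Toss the coins independently and fairly. Let $G_c$ count the bad traces with an owner of color $c$, and put $T_c=b_c/L_i$.

\smallskip\noindent{\bf Claim 1.} $\E G_c\le T_c/Q^4\le T_c/16$.

For $A\in\cE^i$, the difference $|A\cap V^{i+1}|-|A|/2$ is a sum of at most $|A|$ independent uniform $\pm\frac12$ variables. Since $2|A|\ge L_i$, we have $\delta_i^2|A|/2\ge(a+5)\ln(2Q|A|)$. Thus
\[
\Pr[A\text{ is bad}]\le2(2Q|A|)^{-a-5}\le\frac{|A|^{-a-3}}{4Q^5L_i^2}.
\]
Lemma~\ref{lem:owner} now gives $\E G_c\le2L_ib_c\cdot2\psi/(4Q^5L_i^2)\le T_c/Q^4$, which proves the claim.

\smallskip\noindent{\bf Claim 2.} In cases (a) and (b), $\Pr[G_c>T_c]\le1/(2k)$.

In case (a), this follows from Claim~1 and Markov's inequality. In case (b), a point owns at most $2\psi M^{a+3}$ traces. A trace $A$ depends on at most $M$ coins, and these govern at most $2M$ points. Any trace that shares a coin with $A$ contains one of these points, so its owner is a neighbor of one of them. The number of such traces with an owner of color $c$ is therefore at most
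\[
2M\cdot\frac{b_c}{2k\psi M^{a+5}}\cdot2\psi M^{a+3}=\frac{2b_c}{kM}\le\frac{2T_c}{k},
\]
where we used $L_i\le M$. Hence $\operatorname{Var}G_c\le(2T_c/k)\,\E G_c\le T_c^2/(8k)$. Chebyshev's inequality with deviation $T_c/2$ proves the claim.

So in cases (a) and (b), a random toss succeeds for all colors with probability at least $1/2$. We repeat it until it does.

\smallskip\noindent{\bf Claim 3.} In case (c), suitable coins can be found deterministically.

A coin affects at most $2\Delta$ traces, and a trace depends on at most $\Delta$ coins. Greedy coloring therefore splits the coins into at most $2\Delta^2$ batches so that no trace depends on two coins of one batch. Fix the batches one at a time.

Given the earlier batches, the conditional expectation of $(G_1,\dots,G_k)$ is an affine function of the $0/1$ values of the current batch. Its coefficients can be computed from binomial probabilities. Its value at $(\frac12,\dots,\frac12)$ is the conditional expectation before the batch is fixed, and every column of its matrix has $\ell_1$-norm at most $2\Delta$. By Lemma~\ref{lem:bf}, we can fix the batch so that each conditional expectation rises by at most $2\Delta$. At the end,
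\[
G_c\le T_c/16+4\Delta^3\le T_c ,
\]
because $T_c\ge b_c/\Delta\ge8\Delta^3$. This proves the claim and the lemma.
\end{proof}

\subsection{Sparse Range Spaces}
\label{sec:sparse}

Case (a) of Lemma~\ref{lem:halving} always applies, but it loses a factor $\log(k\psi)$. To do better, we first use it to make all ranges small. We then isolate a small core of influential points, outside which case (b) applies. Finally we peel the core into layers of low degree, which are handled by case (c) and the local lemma. The number of layers gives the second factor in \eqref{eq:rho}.

\begin{theorem}[Simultaneous rounding]\label{thm:round}
Let $(X,\cR)$ be $\psi$-sparse with $k$ colors, and let $x\in\mathbb R_{\ge0}^X$ satisfy $x(R)\ge1$ for all $R\in\cR$. Let $b\ge1$ and $b_c\ge\max\{b,x(X_c)\}$ for all $c$. Then one can find, in expected polynomial time, a hitting set $H$ with
\[
|H_c|\le C_0\,\rho(\psi,k,b)\,b_c\qquad\text{for all }c,
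\]
where $C_0$ depends only on $a$.
\end{theorem}

\begin{proof}
We work with copies of points. Replacing the chosen copies by their originals at the end preserves the hitting property and does not increase any color count.

\smallskip\noindent{\bf Step 1: making the ranges small.}
We may cap each $x_p$ at $1$. Put $M=6C_1\log(k\psi)$, and let $L$ be the least number of the form $2^IM/6$, with $I\ge0$ an integer, that is at least $n^2$.

For each $j=0,\dots,\lfloor\log n\rfloor$, form a space with $\lceil Lx_p/2^j\rceil$ copies of each point $p$ and with the ranges $R$ for which $2^j\le x(R)<2^{j+1}$. The disjoint union of these spaces is $\psi$-sparse. Its ranges have between $L$ and $3L$ points, and it has at most $2Lx(X_c)+n^2\le3Lb_c$ points of color $c$.

Apply Lemma~\ref{lem:halving}(a) with budgets $3b_c$, and put $F$ into $H$. The traces of the remaining ranges on the surviving points form a $\psi$-sparse space $(V,\cE)$ with
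\begin{equation}\label{eq:reduced}
\frac M{12}\le|A|\le M\quad(A\in\cE),\qquad|V_c|\le Mb_c .
\end{equation}
It remains to hit $\cE$.

Let $\beta=b\log2k$, and let $C_2\ge1$ be a sufficiently large constant. If $\beta\le\psi^{C_2}$, then $\rho(\psi,k,b)\ge\log(k\psi)/(C_2+1)$, and we finish by adding all of $V$ to $H$. So assume $\beta>\psi^{C_2}\ge2^{C_2}$, and put
\[
h=1+\frac{\log k}{\log\beta}.
\]
Then $h\log\psi\le2\rho(\psi,k,b)$, so we may use $O(hb_c\log\psi)$ points of color $c$. For large $C_2$ we have
\begin{equation}\label{eq:params}
\begin{gathered}
M\le6C_1h\log\beta,\qquad M\le\beta^2,\\
h\le\beta,\qquad hb\ge\beta/\log\beta .
\end{gathered}
\end{equation}

\smallskip\noindent{\bf Step 2: isolating a core.}
Put $W=2k\psi M^{a+5}$. For each color $c$, define a set $K(c)\subseteq V$ as follows. If $b_c\le W^2$, let $K(c)=V_c$. Otherwise, let $K(c)$ consist of the points, of any color, with more than $b_c/W$ neighbors in $V_c$.

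We claim that $|K(c)|\le MW^2$. In the first case this follows from \eqref{eq:reduced}. For the second case, note that any set $Y$ carries at most $\psi|Y|M^a$ nonempty traces, and hence at most $\psi M^{a+2}|Y|$ ordered pairs of neighbors. Taking $Y=K(c)\cup V_c$ gives
\[
|K(c)|\,\frac{b_c}{W}\le\psi M^{a+2}\bigl(|K(c)|+Mb_c\bigr).
\]
Since $b_c/W>W\ge2\psi M^{a+2}$, it follows that $|K(c)|\le2\psi M^{a+3}W\le W^2$.

The \emph{core} $Z=\bigcup_cK(c)$ thus has at most $kMW^2\le W^3$ points. By \eqref{eq:params} and $\beta^h=k\beta$,
\begin{equation}\label{eq:core}
|Z|\le\bigl(k\beta^{2a+12}\bigr)^3\le\beta^{(6a+36)h}.
\end{equation}

Consider the ranges of $\cE$ with at least $M/24$ points outside $Z$. Their traces on $V\setminus Z$ satisfy the hypotheses of Lemma~\ref{lem:halving}(b), with minimum size $M/24$ and budgets $24b_c$. We hit them with $O(b_c\log\psi)$ points of each color $c$. Every other range has at least $M/24$ points in $Z$, and we call it a \emph{core range}.

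\smallskip\noindent{\bf Step 3: peeling the core.}
Put $s=\beta^{1/8}$, $\ell=(\log\beta)^3$, and
\[
\Delta_1=2s\psi M^{a+1},\qquad\Delta_2=2s\psi\ell^{a+1}.
\]
Starting from $Z^0=Z$, define the following sets for $j=0,1,\dots$
\begin{itemize}
\item $U^j$ consists of the points of $Z^j$ that lie in at most $\Delta_1$ traces of $\cE$ on $Z^j$.
\item $Y^j$ consists of the points of $U^j$ that lie in at most $\Delta_2$ traces of $\cE$ on $U^j$ of size at most $\ell$.
\item $Z^{j+1}=Z^j\setminus Y^j$.
\end{itemize}
The traces on $Z^j$ have total size at most $\psi M^{a+1}|Z^j|$, so $|Z^j\setminus U^j|\le|Z^j|/(2s)$. In the same way, $|U^j\setminus Y^j|\le|U^j|/(2s)$. Hence $|Z^{j+1}|\le|Z^j|/s$. By \eqref{eq:core}, the layers $Y^0,\dots,Y^{r-1}$ partition $Z$, where
\[
r=\lfloor8(6a+36)h\rfloor+1 .
\]

For each core range $A$, choose $j<r$ with $|A\cap Y^j|\ge M/(24r)$. If $|A\cap U^j|\le\ell$, call $A\cap Y^j$ a \emph{short piece}. Otherwise, call $A\cap U^j$ a \emph{long piece}. Equal pieces are identified. It suffices to hit all pieces.

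\smallskip\noindent{\bf Step 4: short pieces.}
The layers are disjoint. So the short pieces are a subfamily of a disjoint union of trace spaces, and they form a $\psi$-sparse space on $Z$. Each has between $M/(24r)$ and $\ell\le\Delta_2$ points. A short piece in $Y^j$ is determined by a trace on $U^j$ of size at most $\ell$, so each point lies in at most $\Delta_2$ short pieces. For large $C_2$,
\[
\Delta_2\le2\beta^{1/8+1/C_2}(\log\beta)^{3a+3}\le\beta^{1/5},
\]
and then \eqref{eq:params} gives $24rb_c\ge hb\ge\beta/\log\beta\ge8\Delta_2^4$. Thus Lemma~\ref{lem:halving}(c) applies, with minimum size $M/(24r)$ and budgets $24rb_c$. It hits all short pieces with $O(hb_c\log\psi)$ points of each color $c$.

\smallskip\noindent{\bf Step 5: long pieces.}
A long piece $A\cap U^j$ is determined by the trace $A\cap Z^j$. So each point lies in at most $r\Delta_1$ long pieces. Split each $V_c$ into $\lceil|V_c|/m\rceil$ blocks of at most $m=\lceil\log\beta\rceil$ points, and choose one point uniformly and independently from each block. By \eqref{eq:reduced} and \eqref{eq:params}, this selects $O(hb_c)$ points of color $c$.

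A long piece $P$ is missed with probability
\[
\prod_{\text{blocks }J}\left(1-\frac{|P\cap J|}{|J|}\right)\le e^{-|P|/m}\le e^{-(\log\beta)^2/2}.
\]
It shares a block with at most $Mmr\Delta_1\le\beta^{2a+8}$ long pieces. For large $C_2$, the local lemma gives a choice that hits all of them.

The sets chosen in Steps 1, 2, 4 and 5 together hit every range, and they contain $O(hb_c\log\psi)$ points of each color $c$.
\end{proof}

\subsection{Consequences for DP and Custom Ratios}
\label{sec:conseq}

\begin{theorem}[Fair nets in sparse spaces]\label{thm:net}
Let $(X,\cR)$ be $\psi$-sparse, and put
\[
B=\max\left\{\frac\Gamma\eps,\frac1{\tau_{\min}}\right\},\qquad b=B\tau_{\min}.
\]
For every admissible $\lambda\ge C_0B\rho(\psi,k,b)$, a fair $\eps$-net of size $\lambda$ can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:round} to the heavy ranges, with $x_p=1/(\eps n)$ and $b_c=B\tau_c$. This is allowed because $x(X_c)=\mu_c/\eps\le\Gamma\tau_c/\eps\le b_c$ and $b_c\ge b\ge1$. The resulting net has at most $\tau_c\lambda$ points of each color $c$. Pad it to size $\lambda$.
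\end{proof}

The next theorem shows that the factor $\rho$ cannot be improved. It bounds the number of points that any net must take from a single color, so it is not an effect of insisting on exact ratios.

\begin{theorem}[The factor $\rho$ is necessary]\label{thm:lower}
Let $\psi\ge2$, let $\Gamma\ge1$ be rational, and let $k\ge2$, $b\ge2$ and $1/\eps\ge kb$ be integers. There is a $\psi$-sparse instance, even for $a=0$, with $k$ colors, parameter $\Gamma$ and $\tau_{\min}=b\eps/\Gamma$, in which every $\eps$-net has at least $b\rho(\psi,k,b)/36$ points of some color with target ratio $\tau_{\min}$. Consequently, every fair $\eps$-net has size at least
\[
\frac{\Gamma}{36\,\eps}\,\rho(\psi,k,b).
\]
For $\psi=2$, the instance can be realized by points and halfplanes in the plane.
\end{theorem}

\begin{proof}
Let $u=\lfloor(1+\log\psi)/2\rfloor$. Then $2^{2u-1}\le\psi$ and $u\ge\max\{1,\frac13\log\psi\}$. Let $h\ge1$ be the largest integer with $(2\psi hb)^{h-1}\le k-1$, and put $g=h\lfloor b/2\rfloor$.

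A \emph{gadget} consists of $g$ disjoint blocks of $2u-1$ points each. A \emph{choice} in a gadget is a $u$-subset of one of its blocks. So a gadget has at most $hbu$ points and at most $\psi hb$ choices. Build a tree of disjoint gadgets with $h$ levels: start from one gadget, and attach a new gadget below each choice of each gadget on the first $h-1$ levels. A range is obtained by starting at the root, making a choice, moving to the gadget below it, and continuing to the last level. It is the union of the $h$ choices made, and it has $hu$ points.

There are at most $\sum_{i<h}(\psi hb)^i\le k-1$ gadgets. Give them distinct colors from $1,\dots,k-1$. Add points that lie in no range, so that each of these $k-1$ colors has exactly $hbu$ points and color $k$ brings the total to $n=hu/\eps$. All ranges are then heavy. We have $\mu_c=b\eps$ for $c<k$, and $\mu_k\ge b\eps$. Set $\tau_c=b\eps/\Gamma$ for $c<k$. Then $\tau_k\ge\mu_k$, so $\Gamma$ and $\tau_{\min}$ have the stated values.

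\smallskip\noindent{\bf Claim 1.} The space is $\psi$-sparse with $a=0$.

A nonempty trace on $Y$ is determined by its part in the deepest gadget that it meets, because that gadget determines all the choices above it. This part is a subset of one block that meets $Y$. So there are at most $2^{2u-1}|Y|\le\psi|Y|$ nonempty traces.

\smallskip\noindent{\bf Claim 2.} Every $\eps$-net has at least $gu\ge hbu/3$ points in some gadget.

Otherwise, every gadget has a block with at most $u-1$ net points, and hence a choice that avoids the net. Following these choices from the root gives a range that the net misses.

\smallskip\noindent{\bf Claim 3.} $\rho(\psi,k,b)\le12hu$.

Let $\beta=b\log2k$. The definition of $h$ gives $h-1\le\log k$, so $h+1\le2\log2k$. By the maximality of $h$,
\[
(4\psi\beta)^h\ge(2\psi(h+1)b)^h>k-1\ge k/2 .
\]
Since $\psi\beta\ge4$, this yields $\log k\le3h\log(\psi\beta)$. Therefore $\rho(\psi,k,b)\le3u\cdot4h$.

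\smallskip
Claims 2 and 3 give the bound for one color. Dividing by $\tau_{\min}$ gives the bound for fair nets. Replacing every point by the same number of copies preserves all three claims, and with enough copies fair nets exist.

Finally, let $\psi=2$, so that $u=1$ and the choices are single points. Number the ranges $1,2,\dots$ in depth-first order. The ranges that contain a gadget point $p$ are those numbered by the integers in an interval $(\alpha_p,\alpha'_p)$ with endpoints in $\mathbb Z+\frac12$. Place $p$ at $(\alpha_p+\alpha'_p,\ \alpha_p\alpha'_p)$, and place the points that lie in no range at $(0,1)$. The halfplane
\[
\{(\xi,\eta):\ j^2-j\xi+\eta\le0\}
\]
excludes $(0,1)$, and it contains $p$ exactly when $(j-\alpha_p)(j-\alpha'_p)<0$. So it cuts out range $j$. No point lies on a boundary line, so coincident points can be perturbed apart.
\end{proof}

On a finite planar point set, every halfplane range is also cut out by a disk and by a halfspace of $\mathbb R^3$. The two theorems therefore determine the cost of demographic parity for all three families.

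\begin{corollary}[Equal groups]\label{cor:equal}
Consider halfplanes, disks or halfspaces in $\mathbb R^3$, with $k$ groups of equal size, where $2\le k\le1/(2\eps)$. The worst-case size of a smallest DP-fair $\eps$-net is
\[
\Theta\left(\frac1\eps\left(1+\frac{\log k}{\log\frac{\log2k}{\eps k}}\right)\right).
\]
\end{corollary}

\begin{proof}
The admissible sizes are the multiples of $k$ up to $n$. For the upper bound, apply Theorem~\ref{thm:net} with $B=1/\eps$ and $b=1/(\eps k)$, or take all of $X$ if the required size exceeds $n$.

For the lower bound, put $b'=\lfloor1/(\eps k)\rfloor\ge2$ and $\eps'=1/(kb')\in[\eps,2\eps]$. Apply Theorem~\ref{thm:lower} with $b'$, $\eps'$, $\Gamma=1$ and $\psi=2$. The groups of that instance have equal size, and every $\eps$-net is an $\eps'$-net.
\end{proof}

\subsection{Improved Fair Geometric Hitting Set}
\label{sec:fghs}

We use the relaxation of~\cite{ZZCZ}:
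\[
\begin{array}{lll}
\min & f & \\
\text{s.t.} & z(R)\ge1, & R\in\cR,\\
& z(X_c)=\tau_cf, & c=1,\dots,k,\\
& 0\le z_p\le1, & p\in X .
\end{array}
\]

\begin{theorem}[Fair geometric hitting set]\label{thm:fghs}
Consider a feasible FGHS instance on a $\psi$-sparse space, and let
\[
\lambda^*=\bigl\lceil C_0\,\rho(\psi,k,\tau_{\min}\OPT)\bigr\rceil\cdot\OPT .
\]
If $\tau_c\lambda^*\le|X_c|$ for all $c$, then a fair hitting set of size at most $\lambda^*$ can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Let $(z,f)$ be an optimal LP solution. Among the admissible sizes $B\ge f$, choose one that minimizes
\[
\lambda(B)=\lceil C_0\,\rho(\psi,k,B\tau_{\min})\rceil B .
\]
The size $\OPT$ is a candidate, so $\lambda(B)\le\lambda^*$. As $\lambda(B)$ is also a multiple of $B$, it is admissible. Apply Theorem~\ref{thm:round} with $x=z$, $b_c=B\tau_c$ and $b=B\tau_{\min}\ge1$, and pad the result to size $\lambda(B)$.
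\end{proof}

The capacity hypothesis is the feasibility convention of~\cite{ZZCZ}, applied to our output size. Restricting $\cR$ to its heavy ranges gives the same guarantee for nets.

\begin{corollary}[Custom-ratio nets via FGHS]
For halfplanes, disks and halfspaces in $\mathbb R^3$, under the capacity hypothesis of Theorem~\ref{thm:fghs}, both FGHS and the minimum custom-ratio fair $\eps$-net problem can be approximated within a factor
\[
O\left(1+\frac{\log k}{\log(\tau_{\min}\OPT\log2k)}\right)
\le O\left(\frac{\log k}{\log\log2k}\right),
\]
where $\OPT$ is the optimum of the respective problem.
\end{corollary}

\begin{remark}
Take the halfplane instance of Theorem~\ref{thm:lower} with $\Gamma=1$ and $b=2$. The vector $z_p=1/(\eps n)$ is feasible for the LP with $f=1/\eps$, and $X$ itself is a fair hitting set. So the integrality gap is $\Omega(\log k/\log\log k)$. This is a limit of the relaxation, and we do not claim a hardness result.
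\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We determined the worst-case size of fair $\eps$-nets in terms of VC dimension and in terms of shallow-cell complexity. In the first setting, fairness costs exactly a factor $\Theta(\Gamma)$. In the second, it costs a further factor that depends on the number of groups and on the smallest target ratio. For halfplanes, disks and three-dimensional halfspaces, this factor ranges from a constant to $\Theta(\log k/\log\log k)$.

The results are theoretical, and the constants in Theorem~\ref{thm:round} are large. It remains open whether a near-linear-time algorithm attains the same bounds, and whether FGHS for disks can be approximated below the integrality gap.

\end{document}
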